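# Efficient convex fusion with twice as many variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of a position from several views can be fused by convex optimization when each view reports a log-concave density. We determine what this requirement costs. For regular sensors and a position in $\mathbb R^d$, we construct convex messages in $2d$ variables whose fusion attains the Cramér–Rao bound, even when the likelihoods are not log-concave. We prove that $2d$ is optimal: for a detector with uniform outliers, the efficiency of every regular convex fusion with fewer variables can be made arbitrarily small. For 3d position the number is therefore six. For pinhole cameras without a depth cue, fused in the three world coordinates, we compute the best guaranteed efficiency exactly.

## 1 Introduction

Many systems locate an object from several uncertain views. Examples are 1) triangulating body joints, 2) tracking road users with several cameras, and 3) locating a part for a robot to grasp. A convenient design lets each view report a convex function of the position and minimizes the sum. The views need no knowledge of each other, and there are no spurious local minima.

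Real likelihoods are seldom log-concave. Outliers destroy this property, and so does perspective projection. A designer thus seems to face a choice between a faithful model of the sensor and a convex fusion problem. We show that both are available once the position is accompanied by an auxiliary copy of itself, and that in general no smaller addition is enough.

## 2 Prior work

Mohlin & Sullivan (2023) require log-concave predictions so that multi-view fusion is convex. They argue that this conflicts with modelling depth and image position independently, and they introduce the projected Huber distribution in response. They do not analyse the accuracy of the fused estimate.

Feng et al. (2024) find the best convex loss for linear regression with a given error density. It is efficient only for log-concave errors, and for Cauchy errors its efficiency is about 0.878. Their losses have no auxiliary variables.

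Efficiency can be recovered with two rounds of computation, by applying a Newton step to a consistent pilot estimate. This is Le Cam's one-step estimator (van der Vaart, 1998, §5.7), which Hu et al. (2025) apply to bearings. Our construction merges the two rounds into one sum of individually convex terms. Bertsekas (1979) also uses an auxiliary copy of the variable to convexify separable problems.

Convex approaches to triangulation include the $L_\infty$ cost (Hartley & Schaffalitzky, 2004) and semidefinite relaxations whose size grows with the number of views (Aholt et al., 2012).

Lower bounds on the dimension of convex surrogate losses are due to Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021). They concern consistency and examine one distribution at a time. Our Lemma 1 is a quantitative relative of their argument. Our bound also needs a global ingredient, Lemma 2, which adapts the principle that a locally thin space has small Urysohn width (Guth, 2017; Papasoglu, 2020).

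## 3 Motivation

### 3.1 Notation

The position $v$ lies in a compact convex set $K\subset\mathbb R^d$, and the true position $v_0$ is an interior point. A *sensor* produces an observation $y$ with density $p(y|v)$. We write $L(v;y)=-\log p(y|v)$ and $\mathcal I(v)=E_v[\nabla L\nabla L^T]$.

A *rig* is a finite list of sensors with positive probabilities. Each of $n$ independent views draws a sensor from the list and records an observation. The Fisher information averaged over the rig is $\bar{\mathcal I}$.

A *fusion method with $k$ variables* consists of a compact convex set $W\subset\mathbb R^k$, an arbitrary map from $W$ to positions, and a continuous *message* $F_i:W\to\mathbb R$ from each view. The estimate $\hat v$ is the position of a minimizer of $\sum_iF_i$.

We call a sensor *regular* if the following hold on $K$.

- $L$ is $C^3$ in $v$, with $E_v\nabla L=0$ and $E_v\nabla^2L=\mathcal I$. The matrix $\mathcal I$ is $C^2$, and $\mathcal I\succeq\alpha\,\mathrm{Id}$ for some $\alpha>0$.
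- The norms of $\nabla^2L$, $\nabla^3L$, $\nabla\mathcal I$ and $\nabla^2\mathcal I$ are at most $b(y)$, where $b\ge1$ is integrable.
- There is a differentiable *pilot loss* $P(\cdot;y)$ which is $b(y)^2$-strongly convex, and whose gradient at the true position has mean zero and finite variance.

The pilot may be very inaccurate. If $b$ is constant, any unbiased estimate $T(y)$ with finite variance gives the pilot $b^2|v-T|^2/2$.

### 3.2 Desired constraints for a fusion method

**Constraint 1:** Every message is convex.

Motivation: The message $F_i$ then defines a log-concave density proportional to $e^{-F_i}$, and fusion is a convex problem.

**Constraint 2:** A message depends only on its own sensor and observation.

Formally, $F_i=F(\cdot;y_i)$, where $F$ is fixed for each sensor.

Motivation: Views can be processed separately, added or dropped.

**Constraint 3:** The estimate has efficiency 1.

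Formally, the *efficiency* is the largest $e$ such that, for every choice of minimizers,
$$\sqrt n(\hat v-v_0)\Rightarrow N(0,\Sigma)\quad\text{with}\quad\Sigma\preceq e^{-1}\bar{\mathcal I}(v_0)^{-1}.$$
It is zero if there is no such limit.

Motivation: A method with efficiency $e$ needs $1/e$ times as many views as maximum likelihood in its worst direction.

### 3.3 Properties given these constraints

**Theorem 1.** *There is a method with $2d$ variables which satisfies constraints 1–3 for every rig of regular sensors and every interior position.*

The proof is in Section 4.

For the converse we use a discrete version of the clutter problem (Minka, 2001). Let $K=[-1,2]^d$ and $Q=[0,1]^d$. Fix an integer $N\ge1$ and $\eta\in(0,1)$.

With probability $\eta$, the *clutter detector* reports the point of $\mathbb Z^d$ nearest to $Nv+\xi$. Here $\xi$ is a sum of four independent uniform vectors in $[-\frac12,\frac12]^d$. Otherwise it reports a uniform draw from the $M$ lattice points that can arise in this way for $v\in K$. Its law is
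$$p_v(y)=\frac{1-\eta}{M}+\eta\chi_y(v),\qquad\chi_y(v)=\prod_{j=1}^dB(Nv_j-y_j),$$
where $B$ is the fivefold convolution of the indicator of $[-\frac12,\frac12]$.

The spline $B$ is $C^3$ and vanishes outside $(-\frac52,\frac52)$. Moreover,
$$\sum_yy\,\chi_y(v)=Nv.\tag{1}$$
Hence an affine function of $y$ is unbiased for $v$, and the detector is regular.

For a probability vector $t\in\mathbb R^M$ write $\langle t,F(w)\rangle=\sum_yt_yF(w;y)$. A method has an *influence function* $\psi_v$ at $v$ if $E_v\psi_v=0$ and every minimizer of $\langle t,F\rangle$ has position
$$v+\sum_yt_y\psi_v(y)+o(|t-p_v|)\qquad(t\to p_v).\tag{2}$$
This is the usual condition for the delta method, and it gives $\Sigma=\mathrm{Cov}\,\psi_v$. It does not require smooth messages or interior minimizers.

**Theorem 2.** *For all $d$ and $N$, the following holds for the clutter detector whenever $\eta$ is small enough. Every method with fewer than $2d$ variables that satisfies constraints 1 and 2, and has an influence function at each point of $Q$, has efficiency at most $21d/N$ at some point of $Q$.*

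The proof is in Appendix A. Thus $2d$ variables guarantee full efficiency, while $2d-1$ variables guarantee no positive fraction of it.

The last result treats classical triangulation, where scale ambiguity leaves no information about depth. In camera coordinates write $v=(x,z)=z(u,1)$. The frustum is the set where $u$ lies in an open square centred at $0$ and $0<z_{\min}<z<z_{\max}$. The camera observes
$$Y=u+\sigma\varepsilon,\qquad\varepsilon\sim N(0,\mathrm{Id}_2).$$

A *rule* is a function $F(v;y)$ of the camera coordinates and the observation. It is convex in $v$ on the frustum, and square integrable in $Y$ for each $v$ and each true position. All cameras use the same rule. Their messages are added in world coordinates and minimized over the intersection of the frusta, which contains the target.

For a camera with world-to-camera rotation $R$ that sees the target at $u$, let $A=[\mathrm{Id}_2,-u]R$, and let $\nu=R^Te_3$ be its optical axis. A rig has *parallax at least $\varphi$* if
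$$E[A^TA]\succeq\varphi^2E[\nu\nu^T].$$
For cameras aimed at the target and spread evenly on a cone of half-angle $\theta\le\arctan\sqrt2$, the parallax is $\tan\theta$.

**Theorem 3.** *Let $\kappa=z_{\max}/z_{\min}$ and $0<\varphi<\sqrt2$. The largest efficiency that a rule can guarantee over all rigs with parallax at least $\varphi$ is exactly*
$$\frac{4\kappa}{(1+\kappa)^2}\cdot\frac{\varphi^2}{\varphi^2+\sigma^2}.\tag{3}$$
*It is attained by*
$$F^*(v;y)=\frac{|x-zy|^2}{2\sigma^2z}-z.$$

The proof is in Appendix B.

## 4 Method

### 4.1 The lifted message

The variables are an anchor $a\in K$ and a step $\delta\in\mathbb R^d$ with $|\delta|\le1$. The position is $a+\delta$. Each view sends
$$F(a,\delta;y)=\lambda P(a;y)+\langle\delta,\nabla L(a;y)\rangle+\tfrac12\delta^T\mathcal I(a)\delta,\qquad\lambda=3+8/\alpha,\tag{4}$$
where $P$, $L$, $\mathcal I$ and $\alpha$ belong to its own sensor. The first term places the anchor near the object. The other two make $\delta$ a Fisher scoring step from the anchor.

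### 4.2 Proof for constraints

**Constraint 1.** Along a line with velocity $(\dot a,\dot\delta)$, the second derivative of $F-\lambda P$ is
$$\dot\delta^T\mathcal I\dot\delta+2\dot\delta^T\nabla^2L\,\dot a+2\dot\delta^T\nabla\mathcal I[\dot a]\,\delta+\langle\delta,\nabla^3L[\dot a,\dot a]\rangle+\tfrac12\delta^T\nabla^2\mathcal I[\dot a,\dot a]\,\delta.$$
This is at least
$$\alpha|\dot\delta|^2-4b|\dot\delta||\dot a|-\tfrac32b|\dot a|^2\ \ge\ \tfrac\alpha2|\dot\delta|^2-\left(\tfrac32+\tfrac8\alpha\right)b^2|\dot a|^2.$$
Adding $\lambda P$ makes $F$ strongly convex with constant $\min(1,\alpha/2)$.

**Constraint 2.** This is immediate from (4).

**Constraint 3.** The gradient of $F$ at $(v_0,0)$ is $(\lambda\nabla P(v_0),\nabla L(v_0))$, which has mean zero and finite variance. Strong convexity therefore gives
$$|\hat a-v_0|+|\hat\delta|=O_p(n^{-1/2}).$$
In particular $|\hat\delta|<1$ with probability tending to one, and then
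$$\frac1n\sum_i\left[\nabla L_i(\hat a)+\mathcal I_i(\hat a)\hat\delta\right]=0.$$
Expand around $v_0$. The remainder is $O_p(1/n)$ because $b$ is integrable. The averages of $\nabla^2L_i(v_0)$ and $\mathcal I_i(v_0)$ both converge to $\bar{\mathcal I}(v_0)$. Hence
$$\hat a+\hat\delta-v_0=-\bar{\mathcal I}(v_0)^{-1}\frac1n\sum_i\nabla L_i(v_0)+o_p(n^{-1/2}).$$
The central limit theorem gives efficiency 1, which proves Theorem 1. ∎

For the clutter detector, the same expansion with weights $t$ shows that the method satisfies (2). It thus belongs to the class of methods considered in Theorem 2, apart from its dimension.

### 4.3 Cameras with a depth cue

Suppose a camera observes $Y=u+\xi$ and $Z=zS$. The image noise $\xi$ and the scale factor $S>0$ are independent. The likelihood then factors into an image part and a depth part, the form that Mohlin & Sullivan set aside.

**Corollary.** *Let $K$ lie in $\{z>0\}$ for every camera. Assume that $\xi$, $S$ and $1/S$ have all moments. Assume that the log densities of $\xi$ and $S$ are $C^3$, with derivatives bounded by polynomials in $|\xi|$ and in $S+1/S$ respectively. Then six variables give efficient convex fusion.*

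**Proof.** Integration by parts gives the two identities for $L$. The information matrix is
$$(\nabla u)^T\mathcal I_\xi\nabla u+\mathcal I_S\,e_3e_3^T/z^2,$$
where $\mathcal I_\xi\succ0$ and $\mathcal I_S>0$ are constants. It is smooth and positive definite. We may take
$$b^2=\Omega=C(1+|Y|^2+Z^2+Z^{-2})^m$$
for large $C$ and a large integer $m$.

The vector $v\,E_v\Omega$ is a polynomial in $u$, $z$ and $1/z$. Every such polynomial has an unbiased estimate that is polynomial in $Y$, $Z$ and $1/Z$. Indeed $EZ^j=z^jES^j$, and the mean of a monomial in $Y$ is the same monomial in $u$ plus terms of lower degree.

Choose such a $T$ with $E_vT=v\,E_v\Omega$. Then $P(a)=\Omega|a|^2/2-\langle a,T\rangle$ is a pilot, and Theorem 1 applies. ∎

This covers, for instance, multimodal Gaussian mixtures in the image combined with log-normal scale ambiguity of any size.

## 5 Examples

### 5.1 Cauchy noise

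For a Cauchy location model, put $r=a-y$ and
$$F(a,\delta;y)=12\sqrt{1+r^2}+\frac{2\delta r}{1+r^2}+\frac{\delta^2}4,\qquad|\delta|\le1.$$
The function $L=\log(1+r^2)$ satisfies $|L''|\le2(1+r^2)^{-1}$ and $|L'''|\le4(1+r^2)^{-3/2}$. Therefore
$$F_{aa}F_{\delta\delta}\ge4(1+r^2)^{-3/2}\ge F_{a\delta}^2,$$
and $F$ is convex. The second inequality is strict for $r\ne0$, so the expected Hessian is positive definite. Its second row at the truth is $(\frac12,\frac12)$. The limit law in Appendix B.1 then gives $\hat a+\hat\delta$ the asymptotic variance 2, which is the Cramér–Rao bound. One extra variable raises the efficiency from 0.878 to 1.

### 5.2 Triangulation in world coordinates

If depths range from 2 m to 50 m, the first factor in (3) is below 0.15. This loss remains as the image noise tends to zero. If the parallax is as small as the noise, the second factor halves the efficiency again.

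## 6 Discussion

Theorem 2 is a worst-case statement. Particular sensors need fewer variables, and $d$ suffice when the likelihood is log-concave. The theorem assumes an influence function, and its proof gives no explicit threshold for $\eta$.

All results are asymptotic in the number of views and assume a known noise law. Theorem 1 also needs each view to carry some information in every direction. It therefore does not cover the cameras of Theorem 3, and we have not determined how many variables they need.

Theorem 3 concerns rules that, like a monocular network, do not use the pose of the camera. Its proof shows that consistency forces every message to be affine along each ray, with a common value at the camera centre. Such a message cannot give distant views their correct weight, which explains the first factor in (3).

## 7 Conclusion

Convex fusion need not lose any statistical efficiency. For regular sensors, twice the dimension of the position is enough, and in general it is necessary. For cameras without a depth cue, the loss from fusing in world coordinates alone is given exactly by (3).

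## Appendix A. Fewer than $2d$ variables result in low efficiency

We regard $F(w)$ as a vector in $\mathbb R^M$. For a fixed probability vector $t$, the *regret* of $w$ is
$$\mathcal R(w)=\langle t,F(w)\rangle-\min_W\langle t,F\rangle.$$

Proof sketch: Differences between values of $F$ with small regret span essentially at most $k$ dimensions. Locating the object anywhere in $Q$ requires $d$ such directions. Using the fine information in the score requires $d$ more. At a suitable position the two sets are independent.

### A.1 Linear relations between near minimizers

**Lemma 1.** *Let $w_l,w_l'\in W$ and $\rho_l>0$ for $l=1,\dots,k+1$. There is a unit vector $c\in\mathbb R^{k+1}$ such that*
$$\left\|\sum_lc_l\frac{F(w_l')-F(w_l)}{\rho_l}\right\|_{L^1(t)}\le\sum_l\frac{\mathcal R(w_l)+\mathcal R(w_l')}{\rho_l}.$$

**Proof.** Choose a unit vector $c$ with $\sum_lc_l(w_l'-w_l)/\rho_l=0$. After swapping some pairs we may assume $c_l\ge0$. Put $\beta_l=c_l/\rho_l$ and $\beta=\sum_l\beta_l$. The two families have the same barycentre
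$$\bar w=\sum_l\beta_lw_l/\beta=\sum_l\beta_lw_l'/\beta.$$
By convexity, $\sum_l\beta_lF(w_l)-\beta F(\bar w)$ has nonnegative coordinates. Its $L^1(t)$ norm therefore equals its $t$-mean, which is at most $\sum_l\beta_l\mathcal R(w_l)$. The same holds for the $w_l'$. Subtract and apply the triangle inequality. ∎

### A.2 A covering lemma

A *crossing* is a connected subset of $Q$ that meets two opposite faces. We use Lebesgue's covering theorem (Hurewicz & Wallman, 1941, Ch. IV): if finitely many open sets cover $Q$ and no point lies in more than $d$ of them, then one of them meets two opposite faces.

**Lemma 2.** *There is $\gamma=\gamma(d,M)>0$ with the following property. For every continuous $\Phi:Q\to\mathbb R^M$, some closed ball of radius $\rho\ge0$ contains both*

1. *the image of a crossing, and*
2. *points $\zeta_0,\dots,\zeta_d\in\Phi(Q)$ such that the vectors $\zeta_j-\zeta_0$ span a parallelepiped of $d$-dimensional volume at least $(\gamma\rho)^d$.*

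**Proof.** Let $X=\Phi(Q)$. For $x\in X$, let $\rho(x)$ be the least radius of a closed ball centred at $x$ that satisfies (1) of the lemma. The minimum exists because a Hausdorff limit of compact crossings is a crossing. The function $\rho$ is 1-Lipschitz.

If $\rho$ vanishes somewhere, we are done. Otherwise it is bounded below on $X$. Suppose that the second property fails for every ball $\bar B(x,\rho(x))$. We derive a contradiction when $\gamma$ is small. The constants $C_0,C_1,C_2$ below depend only on $d$ and $M$.

*Pieces.* Starting from $x$, choose points of $X\cap\bar B(x,\rho(x))$ one at a time, each at distance at least $\gamma\rho(x)$ from the affine hull of the earlier ones. The process stops before $d+1$ points are chosen. So this set lies within $\gamma\rho(x)$ of an affine subspace of dimension at most $d-1$. It can therefore be split into at most $C_1\gamma^{1-d}$ *pieces* of diameter at most $3\gamma\rho(x)$.

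*Centres.* Choose $x_1,x_2,\dots\in X$, each outside the open balls $B(x_i,\rho_i/8)$ already chosen, where $\rho_i=\rho(x_i)$. After finitely many steps these balls cover $X$.

Call $i$ and $j$ *neighbours* if $|x_i-x_j|\le(\rho_i+\rho_j)/4$. The Lipschitz property then gives $\rho_i/\rho_j\in[\frac35,\frac53]$. The centres of the neighbours of $j$ lie within $\rho_j$ of $x_j$ and are $\rho_j/16$-separated. Hence there are at most $C_0$ of them.

*Spheres.* We choose radii $r_j\in[\rho_j/8,\rho_j/4]$ in order. Let $S_j$ be the sphere with centre $x_j$ and radius $r_j$. For a nonempty set $H$ of pairwise neighbouring indices, let $n(H)$ count the pieces belonging to $\min H$ that meet $S_i$ for every $i\in H$. We arrange that
$$n(H)\le C_1\gamma^{1-d}(C_2\gamma)^{|H|}.\tag{5}$$

At step $j$, draw $r_j$ uniformly. A piece belonging to $j$ or to a neighbour has diameter at most $5\gamma\rho_j$. It therefore meets $S_j$ with probability at most $40\gamma$. There are at most $2^{C_0}$ sets $H$ with largest element $j$. By Markov's inequality and a union bound, some $r_j$ satisfies (5) for all of them, with $C_2=40\cdot2^{C_0+1}$.

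Take $\gamma<1/(C_1C_2^d)$. Then $n(H)=0$ whenever $|H|=d$. Spheres that meet have neighbouring indices, so no point of $X$ lies on $d$ spheres.

*The cover.* The compact sets
$$E_j=\big(X\cap\bar B(x_j,r_j)\big)\setminus\bigcup_{i<j}B(x_i,r_i)$$
cover $X$. A point in $d+1$ of them would lie on the spheres of the first $d$. Thus the cover has multiplicity at most $d$.

Enlarge the $E_j$ slightly to open subsets of $B(x_j,\rho_j/2)$, keeping this bound on the multiplicity. The connected components of their preimages form an open cover of $Q$ with multiplicity at most $d$. By Lebesgue's theorem, applied to a finite subcover, one component is a crossing. Its image lies in some $B(x_j,\rho_j/2)$, which contradicts the definition of $\rho_j$. ∎

### A.3 Efficiency requires directions correlated with the score

Let $J(v)\subset\mathbb R^M$ be the span of the partial derivatives of $\chi(v)$. By (1) it has dimension $d$, and so it depends continuously on $v$.

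**Lemma 3.** *Suppose the method has influence functions on $Q$ and efficiency at least $e>0$ at $v\in Q$. Assume $\max_yp_v(y)\le2\min_yp_v(y)$, and let $w$ minimize $\langle p_v,F\rangle$. Then $e\le1$. Moreover, for every unit vector $s\in J(v)$ there is $w'\in W$ such that $x=F(w')-F(w)$ is nonzero and*
$$\mathcal R(w')\le\eta|x|,\qquad|\langle s,x\rangle|\ge\tfrac12\sqrt e\,|x|.$$
*Here the regret is taken at $t=p_v$.*

**Proof.** For $q\in\mathbb R^M$ put $Dq=\sum_yq_y\psi_v(y)$ and $\|q\|^2=\sum_yq_y^2/p_v(y)$. For $\omega\in\mathbb R^d$ put $|\omega|_{\mathcal I}^2=\omega^T\mathcal I(v)\omega$. The covariance bound and the Cauchy–Schwarz inequality give
$$|Dq|_{\mathcal I}\le e^{-1/2}\|q\|.$$

Write $s=\partial_\omega p_v$, so that $\|s\|=|\omega|_{\mathcal I}$. By (2), minimizers for $p_{v'}$ have position $v'$ for all $v'\in Q$. Differentiating gives $Ds=\omega$. In particular $e\le1$.

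Let $\mathcal B$ be the closed Euclidean ball with centre $s$ and radius $\sqrt e/2$. For $q\in\mathcal B$, the assumption on $p_v$ gives $\|q-s\|<\sqrt e\,\|s\|$. Hence $Dq\ne0$.

Rescaling the weights does not change minimizers. So by (2), minimizers for the weights $p_v+\tau q$ have position $v+\tau Dq+o(\tau)$, uniformly in $q\in\mathcal B$. The position of $w$ is $v$. For small $\tau\in(0,\eta)$, therefore, $w$ is not a minimizer for any weights in $p_v+\tau\mathcal B$.

By the minimax theorem, a single $w'$ improves strictly on $w$ for all these weights. That is,
$$\mathcal R(w')+\tau\langle s,x\rangle+\tfrac12\tau\sqrt e\,|x|<0.$$
Since $\mathcal R(w')\ge0$, both inequalities follow. ∎

### A.4 Main proof

Fix $d$ and $N$, and put $e=21d/N$. Suppose that along a sequence $\eta\to0$ there are methods with $k\le2d-1$ variables and efficiency at least $e$ throughout $Q$. By Lemma 3, $N\ge21d$. Let $m=\lfloor N/5\rfloor+1$, so that $m\ge2$ and
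$$\sqrt{d/m}<\tfrac12\sqrt e.\tag{6}$$

*Step 1: applying the covering lemma.* Fix $\eta$. For $\epsilon>0$, let $w_\epsilon(v)$ be the unique minimizer of $\langle p_v,F(w)\rangle+\epsilon|w|^2$. It is continuous in $v$. Apply Lemma 2 to $F\circ w_\epsilon$. In the resulting crossing choose $m$ points at which one fixed coordinate equals $0,5/N,\dots,5(m-1)/N$.

Let $\epsilon\to0$ along a subsequence. The radii are bounded, by the volume condition. By compactness we obtain the following.

- Points $v_1,\dots,v_m\in Q$ with these coordinate values, and minimizers $w_i$ for $p_{v_i}$.
- Points $\tilde v_0,\dots,\tilde v_d\in Q$, and minimizers $\tilde w_j$ for $p_{\tilde v_j}$.
- A radius $\rho$ such that all $F(w_i)$ and $F(\tilde w_j)$ are within $2\rho$ of each other, and the vectors $F(\tilde w_j)-F(\tilde w_0)$ span volume at least $(\gamma\rho)^d$.

If $F(w_1)=F(w_2)$, then $w_1$ would be a minimizer for both $p_{v_1}$ and $p_{v_2}$, and would have two positions. Hence $\rho>0$. Put
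$$f_j=\frac{F(\tilde w_j)-F(\tilde w_0)}\rho,\qquad j=1,\dots,d.$$
These vectors have norm at most 2 and span volume at least $\gamma^d$.

For any $i$, optimality of $\tilde w_j$ bounds its regret at $t=p_{v_i}$:
$$\mathcal R(\tilde w_j)\le\langle p_{v_i}-p_{\tilde v_j},\,F(\tilde w_j)-F(w_i)\rangle\le4\eta\rho.\tag{7}$$

*Step 2: choosing the position.* Let $\eta\to0$ along a subsequence on which the $v_i$ and $f_j$ converge. Since $\gamma$ does not depend on $\eta$, the limits of the $f_j$ span a $d$-dimensional space $T$.

Let $J_i$ be the limit of $J(v_i)$. The limiting positions differ by at least $5/N$ in one coordinate. The spaces $J_i$ therefore have disjoint supports and are mutually orthogonal. Writing $\Pi$ for orthogonal projections,
$$\sum_i\|\Pi_T\Pi_{J_i}\|_F^2\le d.$$
Fix an index $i$ for which
$$|\Pi_Ts|\le\sqrt{d/m}\,|s|\qquad\text{for all }s\in J_i.\tag{8}$$

*Step 3: finding $d$ more directions.* We construct unit vectors $x_1,\dots,x_d$ inductively. Let $G$ be the span of $T$ and $x_1,\dots,x_{l-1}$, where $l\le d$. The orthogonal complement of $T$ in $G$ has dimension less than $d$. Some unit vector $s\in J_i$ is orthogonal to it, and then $|\Pi_Gs|\le\sqrt{d/m}$ by (8).

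Choose unit vectors in $J(v_i)$ converging to $s$, and apply Lemma 3 to them at $v_i$ with $w=w_i$. Along a further subsequence, the normalized differences $x/|x|$ converge to a unit vector $x_l$ with $|\langle s,x_l\rangle|\ge\sqrt e/2$. By (6), $x_l\notin G$.

*Step 4: the contradiction.* We now have $2d$ normalized differences of values of $F$ whose limits are linearly independent. By (7) and Lemma 3, their normalized regrets at $t=p_{v_i}$ are $O(\eta)$.

Since $2d\ge k+1$, Lemma 1 gives a linear combination of them, with a unit coefficient vector, whose $L^1(p_{v_i})$ norm is $O(\eta)$. The weights $p_{v_i}$ tend to the uniform distribution. Passing to the limit gives a nontrivial linear relation among the limits. This contradiction proves Theorem 2. ∎

## Appendix B. Efficiency in world coordinates

### B.1 Limit law for convex minimization

We use the following result (Niemiro, 1992; Hjort & Pollard, 1993, §2). Let $\ell(v;y)$ be convex in $v$ and almost surely differentiable at $v_0$, with square integrable increments near $v_0$. Suppose that
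$$E[\ell(v_0+\omega)-\ell(v_0)]=\tfrac12\omega^TG\omega+o(|\omega|^2),$$
and put $V=E[\nabla\ell\nabla\ell^T]$ at $v_0$. Then, locally uniformly in $\omega$,
$$\sum_i\left[\ell_i(v_0+\omega/\sqrt n)-\ell_i(v_0)\right]=\langle\omega,\xi_n\rangle+\tfrac12\omega^TG\omega+o_p(1),\qquad\xi_n\Rightarrow N(0,V).$$
If $G\succ0$, the minimizers are asymptotically normal with covariance $G^{-1}VG^{-1}$.

### B.2 Consistent rules are homogeneous

Suppose a rule has positive efficiency on every rig with parallax at least $\varphi$. By the law of large numbers for convex functions, the expected sum of messages on each such rig is minimized at the true position.

For almost every $v=z(u,1)$, Fubini's theorem shows that $F(\cdot;y)$ is differentiable at $v$ for almost every $y$. Then $E_uF(\cdot;Y)$ has a gradient $g$ at $v$.

Place the target at $v$, and rotate the camera about the target by the 24 rotations $R_j$ of a cube. With equal probabilities,
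$$E[A^TA]=\tfrac13(2+|u|^2)\mathrm{Id},\qquad E[\nu\nu^T]=\tfrac13\mathrm{Id}.$$
The parallax therefore stays above $\varphi$ for all nearby probabilities $\pi_j$. Thus $\sum_j\pi_jR_j^Tg=0$ for all of them, which forces $g=0$.

It follows that, for almost every $u$, the function $E_uF(\cdot;Y)$ is minimized along the whole ray through $(u,1)$. If an average of convex functions is constant on a segment, then almost all of them are affine there. Using a countable dense set of rays and continuity, we obtain for almost every $y$
$$F(z(u,1);y)=zf(u;y)+c(u;y).$$

Both $f$ and $c$ are locally Lipschitz in $u$. Where they are differentiable, $\nabla_xF=\nabla f+\nabla c/z$. A convex function has a constant subdifferential along an open segment on which it is affine. Hence $\nabla c=0$ almost everywhere. So $c$ does not depend on $u$, and we discard it.

Put $\Psi(u,u_0)=E_{u_0}f(u;Y)$. A convex function is locally bounded and locally Lipschitz in terms of finitely many of its values. Dominated convergence thus shows that $\Psi$ and its derivatives in $u_0$ are jointly continuous. Since $z\Psi(u,u_0)$ is minimized along the ray $u=u_0$,
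$$\Psi\ge0,\qquad\Psi(u,u)=0.\tag{9}$$

### B.3 Upper bound for every rule

By (9), $\Psi(u,\cdot)$ has a zero minimum at $u$. Taylor expansion in the second argument gives
$$\Psi(u,u_0)=\tfrac12(u-u_0)^TH(u-u_0)+o(|u|^2+|u_0|^2),\tag{10}$$
where
$$H=\sigma^{-2}E_0[f(0;Y)(\varepsilon\varepsilon^T-\mathrm{Id})]\succeq0.$$
In particular $\Psi(\cdot,0)$ is differentiable at $0$. So $f(\cdot;Y)$ is almost surely differentiable there. Write $f_0$ for its value and $f_1$ for its gradient at $0$.

Let $\Lambda_{u_0}$ be the likelihood ratio of $u_0$ against $0$. The mixed difference of $\Psi$ at $(\tau\omega,\tau\omega')$ equals
$$E_0\big[(f(\tau\omega)-f(0))(\Lambda_{\tau\omega'}-1)\big].$$
Dividing by $\tau^2$ and comparing with (10) gives $E[f_1\varepsilon^T]=-\sigma H$.

With $h=\frac12\operatorname{tr}H$ we now have
$$E\langle f_1,\varepsilon\rangle=-2\sigma h,\qquad E[f_0(|\varepsilon|^2-2)]=2\sigma^2h.$$
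The Cauchy–Schwarz inequality yields
$$E|f_1|^2\ge2\sigma^2h^2,\qquad Ef_0^2\ge\sigma^4h^2.\tag{11}$$

Consider a rig of cameras aimed at the target, with axes at angle $\theta=\arctan\varphi$ from the vertical. Choose three things independently:

- the azimuth, uniformly among the four multiples of $90^\circ$;
- the roll, uniformly among the same four angles;
- the depth, equal to $z_j$ with probability $z_j/(z_1+z_2)$, for $j=1,2$.

Then $\mathcal N=E[\nu\nu^T]$ has vertical eigenvalue $\cos^2\theta$ and horizontal eigenvalues $\frac12\sin^2\theta$. Also $E[A^TA]=\mathrm{Id}-\mathcal N$. Since $\varphi^2<2$, the rig has parallax $\varphi$.

The gradient of a message at the target is $(f_1,f_0)$ in camera coordinates. Averaging over rolls and using (10) and (11), we get
$$G=hE[z^{-1}](\mathrm{Id}-\mathcal N),\qquad V\succeq h^2\sigma^2(\mathrm{Id}-\mathcal N+\sigma^2\mathcal N).$$
The Fisher information is $\bar{\mathcal I}=\sigma^{-2}E[z^{-2}](\mathrm{Id}-\mathcal N)$.

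If $h>0$, comparing the vertical variances bounds the efficiency by
$$\frac{E[z^{-1}]^2}{E[z^{-2}]}\cdot\frac{\sin^2\theta}{\sin^2\theta+\sigma^2\cos^2\theta}=\frac{4z_1z_2}{(z_1+z_2)^2}\cdot\frac{\varphi^2}{\varphi^2+\sigma^2}.$$
Letting $z_1\to z_{\min}$ and $z_2\to z_{\max}$ gives (3).

If $h=0$ and $V\ne0$, the local limit in B.1 is a linear function that is almost surely nonzero. Then $\sqrt n(\hat v-v_0)$ is not tight, and the efficiency is zero.

If $V=0$, then $f_0$ and $f_1$ vanish almost surely. Convexity gives $f\ge0$, and (9) gives $f=0$. Every position is then a minimizer, and the efficiency is again zero.

### B.4 The bound is attained

The rule $F^*$ is convex, being the perspective of a quadratic plus a linear term. Its expectation is $z|u-u_0|^2/(2\sigma^2)$. Its gradient at the target, in world coordinates, is
$$-A^T\varepsilon/\sigma+(|\varepsilon|^2/2-1)\nu.$$

Put $M_j=E[z^{-j}A^TA]$ and $\mathcal N=E[\nu\nu^T]$. These $M_j$ are positive definite, because $A^TA+\nu\nu^T\succ0$ and $M_0\succeq\varphi^2\mathcal N$. We have $\bar{\mathcal I}=M_2/\sigma^2$, and B.1 gives
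$$\Sigma=\sigma^2M_1^{-1}(M_0+\sigma^2\mathcal N)M_1^{-1}\preceq\sigma^2(1+\sigma^2/\varphi^2)M_1^{-1}M_0M_1^{-1}.$$

It remains to apply a matrix form of Kantorovich's inequality, which we verify. Let $S=z_{\min}+z_{\max}$. Since $(z-z_{\min})(z_{\max}-z)\ge0$, we have $SM_1-M_0\succeq z_{\min}z_{\max}M_2$. Expanding
$$\left(M_1-\tfrac2SM_0\right)M_0^{-1}\left(M_1-\tfrac2SM_0\right)\succeq0$$
then gives
$$M_1M_0^{-1}M_1\succeq\frac4{S^2}(SM_1-M_0)\succeq\frac{4\kappa}{(1+\kappa)^2}M_2.$$
Thus $F^*$ has at least the efficiency (3) on every rig with parallax at least $\varphi$. This proves Theorem 3. ∎
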